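# The Exact Price of Discretizing Time in Causal Inference with Treatment-Assigned-At-Visit Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Effects of sustained treatment are often estimated after patient histories have been reduced to finitely many time points. Continuous-time estimators avoid this step but require the exact time of every event. We determine how much those times are worth for estimating the absolute risk under an intervention that assigns treatment at each visit. The history may be non-Markov and has at most $K$ events, and its intensities have $s\ge K$ bounded derivatives. Suppose that $n$ subjects are examined $m$ times each on average, so that the order of events between examinations is lost. If everyone is examined at the same times, the minimax error is of order $n^{-1/2}+m^{-(s+1)}$. It is attained by extrapolating the discrete-time g-formula, whose own bias is of order $1/m$. If the times may differ between subjects, and even be chosen adaptively, the minimax error is of order $n^{-1/2}(1+\log n/\sqrt m)$. A bounded average number of examinations therefore costs only a logarithmic factor. The efficient continuous-time estimator can be matched to first order if and only if $m/(\log n)^2\to\infty$.

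**Keywords** continuous-time causal inference · discretization bias · panel data · minimax rate · multilevel estimation

## 1 Introduction

When a trial of sustained treatment is unavailable, its result is commonly estimated from longitudinal observational data. The standard tools are the g-formula (Robins (1986)), its sequential regression form (Bang & Robins (2005)) and longitudinal targeted estimation (LTMLE; van der Laan & Gruber (2012)). They all work on a time grid, although visits, covariate changes and outcomes occur at irregular times.

Rytgaard et al. (2022) developed efficient estimation directly in continuous time. Ohlendorff, Munch & Gerds (n.d.) simplified the computation by indexing the regressions by event number, and their simulations show LTMLE on eight intervals to be biased. The causal interpretation of such estimands is treated by Ryalen et al. (2026) and Ohlendorff, Røysland, Munch & Gerds (2026).

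This work is motivated by the bias and loss of information that discretization causes. Adams et al. (2020), Ferreira Guerra et al. (2020) and Sofrygin et al. (2019) examine the choice of grid empirically, and Tankpinou Zoumenou et al. (2026) discuss it for target trial emulation. Sun & Crawford (2023) analyse the bias for a linear stochastic process. Zhang et al. (2011) give conditions under which g-estimation remains valid with discretely observed covariates. Ou & Nabi (2026) and Liu (2026) study the binning of variables other than time. To our knowledge, it has not been determined how much of the error from discretizing time is unavoidable, or how many time points are as good as exact event times.

We answer both questions in the uncensored setting of Ohlendorff, Munch & Gerds (n.d.). Table 1 summarizes the results.

| Design and method | Error | Time points needed to match exact times |
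|---|---|---|
| Common grid, ordinary g-formula | bias of order $m^{-1}$ | $m\gg n^{1/2}$ is necessary |
| Common grid, best method | $n^{-1/2}+m^{-(s+1)}$ | exactly when $m\gg n^{1/(2s+2)}$ |
| Best prospective design and method | $n^{-1/2}(1+\log n/\sqrt m)$ | exactly when $m\gg(\log n)^2$ |

Table 1: Worst-case error with $n$ subjects and an average of $m$ examinations per subject.

The logarithm comes from the order of events. Two events fall within a distance $h$ of each other with probability of order $h$, and separating them takes about $1/h$ examinations. Each of roughly $\log n$ time scales therefore needs an equal share of the budget. We prove that no follow-up plan avoids this, even one that reacts to everything observed so far.

Several of our tools come from numerical analysis. Extrapolating a discretization error is Richardson's method, applied to diffusions by Talay & Tubaro (1990). Observing few subjects finely and many coarsely is the idea of multilevel Monte Carlo (Heinrich (2001); Giles (2008)), which Lemaire & Pagès (2017) combine with extrapolation. A squared logarithm also appears in the upper bound of Giles (2008), and Creutzig et al. (2009) prove optimality up to logarithms for integration problems involving diffusions. Our lower bound includes the logarithm. It uses the mechanism behind the logarithmic norm of triangular truncation (Kwapień & Pełczyński (1970)).

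Section 2 gives the model. Section 3 defines the estimand and expands the bias of its discrete-time version. Section 4 introduces follow-up designs and gives the lower bounds. Section 5 presents the estimator and the main result, Theorem 4.

## 2 Setting and Notation

Time is scaled so that the horizon is $\tau=1$. A subject is described by the càdlàg jump process
$$\alpha(t)=\big(N^a(t),A(t),N^\ell(t),L(t),N^y(t),N^d(t)\big).$$
The counting processes record visits, covariate measurements, the event of interest and a competing event, respectively. They have no common jumps, and the last two end follow-up. There are at most $K-1$ non-terminal events.

The covariate $L$ takes values in a finite set $\mathcal L$ and changes only at visits and measurements. The treatment $A\in\{0,1\}$ is decided at baseline and at visits, after the current covariate value is known. We write $Z$ for $\alpha$ with $A$ removed, and put $Y=N^y(1)$.

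A law $P$ is specified by the distribution of $L(0)$, the intensities of the jumps of $Z$, and the propensities, which are the probabilities of deciding on $A=1$. Once the sequence of states is fixed, an intensity or propensity for the $k$th event is a function of the event times on
$$\Sigma_k=\{0\le t_1\le\dots\le t_k\le1\}.$$
For an $s$ times continuously differentiable function $f$, let $\|f\|_s$ be the largest supremum norm of its partial derivatives of orders $0,\dots,s$.

Fix integers $s\ge1$ and $K\ge3$, and constants $B\ge2$ and $0<\eta\le1/3$. The model $\mathcal M$ consists of the laws that satisfy the following conditions.

1. Every intensity and propensity has $\|\cdot\|_s\le B$.
2. Every propensity, including the one at baseline, is at least $\eta$.
3. For each sequence of values of $Z$, the intensity of its last step is either zero for all event times and treatment histories, or at least $\eta$ for all of them.

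Condition 3 allows impossible transitions and ensures that positivity survives discretization. No Markov property is assumed.

Throughout, $c,C>0$ depend only on $s,K,B,\eta$ and $|\mathcal L|$, and $\asymp$ means equality up to such constants. The $n$ subjects are independent with law $P$, and $\mathbb P_n$ denotes their empirical average.

## 3 Estimand of interest and discrete-time representation

Number a subject's decisions $i=0,\dots,\nu$, starting at baseline. Let $A_i$ be the $i$th decision, $H_i$ the history available when it is made, and $\pi_i=P(A_i=1\mid H_i)$. Define
$$W_i=\prod_{j\le i}\frac{A_j}{\pi_j},\qquad Q_{\nu+1}=Y,\qquad Q_i=\mathbb E_P[Q_{i+1}\mid H_i,A_i=1],$$
and
$$\varphi=Q_0+\sum_{i=0}^{\nu}W_i(Q_{i+1}-Q_i).\tag{3.1}$$
We need $\pi_i$ and $Q_i$ only when all earlier decisions are 1. The risk under the intervention that always assigns treatment is
$$\Psi(P)=\mathbb E_P[W_\nu Y]=\mathbb E_P[Q_0]=\mathbb E_P[\varphi].$$
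With exact event times, $\varphi-\Psi$ is the efficient influence function in the nonparametric model. This is Theorem 3 of Ohlendorff, Munch & Gerds (n.d.) without censoring, since their terms between consecutive visits telescope. An efficient estimator thus agrees with $\mathbb P_n\varphi$ to first order.

Now let $h=1/J$ for an integer $J$, and suppose that only $\alpha(0),\alpha(h),\dots,\alpha(1)$ are seen. These values include the event counts, without which a visit that changes nothing would be invisible on every grid. They do not show the order of events within a bin, or the intermediate values of $L$ and $A$.

Call $jh$ a *decision point* if $j=0$, or if the bin $((j-1)h,jh]$ contains a visit and no terminal event. The decision at that point is $A(jh)$. Its history consists of $Z(jh)$ and all earlier grid values of $\alpha$. Applying the definitions above to these decisions gives $\pi_i^h$, $Q_i^h$, $\varphi^h$ and $\Psi^h$.

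The parameter $\Psi^h$ is the usual discrete-time g-formula, with outcomes and covariates ordered before treatment. It is the target of LTMLE when the event counts are among the covariates.

**Theorem 1 (Expansion of the discretization bias):** For every $P\in\mathcal M$ there are numbers $b_1,\dots,b_s$, bounded in absolute value by $C$, such that for every $h=1/J$,
$$\Big|\Psi^h-\Psi-\sum_{j=1}^sb_jh^j\Big|\le Ch^{s+1}.\tag{3.2}$$
Define $\gamma_0,\dots,\gamma_s$ by $\sum_i\gamma_iz^i=\prod_{j=1}^s(2^j-z)/(2^j-1)$. If $2^s$ divides $J$, then
$$\Big|\sum_{i=0}^s\gamma_i\Psi^{2^ih}-\Psi\Big|\le Ch^{s+1}.\tag{3.3}$$

*Proof:* See Section A.1. □

The remainder has order $s+1$ although only $s$ derivatives are available. The correction (3.3) needs no additional data, because it repeats the same analysis on coarser grids.

As an example, suppose that everyone starts on treatment and has at most one visit. The visit occurs at rate 1 and ends treatment with probability $1/2$. The death rate is 1 on treatment and 2 off treatment, so $\Psi=1-e^{-1}$. For a subject who has not yet had the visit, the chance of stopping within a bin raises the risk in that bin by
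$$\delta_h=\tfrac12\int_0^he^{-2u}\big(e^{-(h-u)}-e^{-2(h-u)}\big)\,\mathrm du.$$
Hence
$$\Psi^h-\Psi=\delta_h\sum_{j=0}^{J-1}e^{-2jh}e^{-(1-(j+1)h)}=\frac{e^{-1}(1-e^{-1})}{2}\Big(1-\frac h{e^h-1}\Big),$$
which is of exact order $h$. With eight bins the bias is $7.1\times10^{-3}$. It falls to $3.0\times10^{-4}$ for $2\Psi^h-\Psi^{2h}$, and to $2.2\times10^{-6}$ for $(8\Psi^h-6\Psi^{2h}+\Psi^{4h})/3$.

## 4 Follow-up designs

Baseline values are known for everyone. An *examination* of a subject at time $t\in(0,1]$ reveals that subject's $\alpha(t)$.

A *prospective design with budget $m$*, for an integer $m\ge1$, makes at most $nm$ examinations in total. It chooses each subject and time on the basis of all previous results and an independent random seed. The only restriction is that each subject is examined at increasing times. This covers intensive substudies, random schedules and closer monitoring after a change has been found. A *common grid* examines everyone at the same $m$ fixed times, which need not be equally spaced.

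Define
$$R_n(m)=\inf\ \sup_{P\in\mathcal M}\mathbb E_P\big|\hat\Psi_n-\Psi(P)\big|,$$
where the infimum is over all prospective designs with budget $m$ and all estimators. Let $R_n^{\rm grid}(m)$ be the same quantity restricted to common grids.

**Theorem 2 (Lower bounds):** Let $m\ge1$ and $n\ge C$.

1. For every common grid, there are two laws in $\mathcal M$ that give the same distribution of the data and whose values of $\Psi$ differ by at least $cm^{-(s+1)}$. Moreover,
$$R_n^{\rm grid}(m)\ge c\big(n^{-1/2}+m^{-(s+1)}\big).$$
2. For general prospective designs,
$$R_n(m)\ge \frac c{\sqrt n}\Big(1+\frac{\log n}{\sqrt m}\Big).$$

Both bounds hold in a submodel in which the propensities and all intensities of non-terminal events are known.

*Proof:* See Section B.1. □

Part 1 shows that no use of the grid data improves on the order in (3.3).

## 5 Inference

The estimator combines discrete-time one-step estimators on nested grids. As in Ohlendorff, Munch & Gerds (n.d.), the regressions run backwards through a subject's own events. At most $K$ regressions are then needed on each grid, however fine it is. Section A.1 shows that $\pi_i^h\ge\eta_0$ for a constant $\eta_0>0$ determined by the model.

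**Algorithm 1 (Sequential regressions on a grid):**

Input: A pilot sample observed on the grid of mesh $h$.

Output: An estimate $\hat\varphi^h$ of $\varphi^h$.

1. For $i=K-1,\dots,0$, take the subjects who have an $i$th decision point and whose earlier decisions are all 1. Stratify them by their history at that point.

   a. Let $\hat\pi_i^h$ be the proportion treated in the stratum, raised to $\eta_0$ if it is smaller.

   b. Let $\hat Q_i^h$ be the average pseudo-outcome among the treated members of the stratum. The pseudo-outcome is $\hat Q_{i+1}^h$ if there is a further decision point, and $Y$ otherwise.

   c. Set empty averages to 1.

2. Substitute these estimates into (3.1).

Put $J_n=n^{1/(2s+1)}$. By *level $q$* we mean the grid of mesh $h_q=2^{-q}$.

**Algorithm 2 (Multilevel extrapolated estimator):**

Input: Integers $1\le q_0\le q_1$ with $2^s\le2^{q_1}\le J_n$.

Output: An estimate $\hat\Psi_n$ of $\Psi$.

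1. Examine $n_*=\lceil n/J_n\rceil$ pilot subjects at level $q_1$. Apply Algorithm 1 to them at each level $q\le q_1$.
2. Put $\xi_q=\hat\varphi^{h_q}$ for $q<q_1$, and $\xi_{q_1}=\sum_{i=0}^s\gamma_i\hat\varphi^{h_{q_1-i}}$.
3. Examine all remaining subjects at level $q_0$, and write $\mathbb P'$ for their average.
4. Among these subjects, fix disjoint groups of sizes $n_q=\lceil n2^{q_0-q}/q_1\rceil$ for $q_0<q\le q_1$. Examine group $q$ at level $q$, and write $\mathbb P^{(q)}$ for its average.
5. Return
$$\hat\Psi_n=\mathbb P'\xi_{q_0}+\sum_{q=q_0+1}^{q_1}\mathbb P^{(q)}(\xi_q-\xi_{q-1}).$$

All schedules are fixed before follow-up starts. If $q_0=q_1$, the design is a common grid.

**Theorem 3 (Asymptotic linearity):** Let $s\ge K$ and $n\ge C$. Algorithm 2 uses at most $4n2^{q_0}$ examinations, and
$$\sup_{P\in\mathcal M}\mathbb E_P\big|\hat\Psi_n-\mathbb P_n\varphi\big|\le C\left\{\sqrt{\frac{1+q_1(q_1-q_0)}{n2^{q_0}}}+2^{-(s+1)q_1}\right\}.\tag{5.1}$$

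*Proof:* See Section C.1. □

We say that a sequence of designs and estimators *matches exact times* if the left side of (5.1) is $o(n^{-1/2})$. In that case $\sqrt n(\hat\Psi_n-\Psi)$ is asymptotically normal with mean zero and the continuous-time efficient variance $\operatorname{Var}_P\varphi$.

**Theorem 4 (The price of discretization):** Let $s\ge K$. For all $m\ge2^s$ and $n\ge C$,
$$R_n^{\rm grid}(m)\asymp \frac1{\sqrt n}+\frac1{m^{s+1}},\qquad R_n(m)\asymp\frac1{\sqrt n}\Big(1+\frac{\log n}{\sqrt m}\Big).$$
For a sequence of budgets $m_n$, exact times can be matched

1. with common grids if and only if $m_n/n^{1/(2s+2)}\to\infty$;
2. with prospective designs if and only if $m_n/(\log n)^2\to\infty$.

Algorithm 2 attains all the upper bounds.

*Proof:* See Section D.1. □

The condition $s\ge K$ is used only to estimate the nuisance functions. The logarithmic rate does not otherwise depend on it.

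**Corollary 1 (Known propensities):** If the propensities are known, the error $Cn^{-1/2}(1+\log n/\sqrt m)$ is attainable for every $s\ge1$, $K\ge3$, $m\ge8$ and $n\ge C$. For the propensities of Section B.1, this order is optimal.

*Proof:* See Section D.2. □

## 6 Discussion

The error usually attributed to discretization has three parts. The first, of order $1/m$, comes from using the ordinary g-formula, and extrapolation removes it. The second, of order $m^{-(s+1)}$, comes from giving all subjects the same grid, and varying the schedules removes it. The third, of order $\log n/\sqrt{nm}$, cannot be removed by any prospective design.

This last part depends on the direction of time. If an existing record can be queried retrospectively, only the occupied bins need to be bisected, so level $q$ costs at most $1+Kq$ queries. Group sizes proportional to $n2^{-q/2}$ in Section C.1 then give the root-$n$ rate with a bounded budget.

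The results have several limitations. The budget bounds the average number of examinations, and a small fraction of subjects receive up to $n^{1/(2s+1)}$ of them. We have not determined the rate under a cap for each subject, or the weakest smoothness under which Theorem 4 holds. Right-censoring between visits is not covered. Finally, the constants may be large when $K$ or $s$ is, and we have not studied finite-sample performance.

## Bibliography

Adams, R., Saria, S., & Rosenblum, M. (2020). The impact of time series length and discretization on longitudinal causal estimation methods. arXiv:2011.15099.

Bang, H., & Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. *Biometrics*, *61*, 962–973.

Creutzig, J., Dereich, S., Müller-Gronbach, T., & Ritter, K. (2009). Infinite-dimensional quadrature and approximation of distributions. *Foundations of Computational Mathematics*, *9*, 391–429.

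Ferreira Guerra, S., Schnitzer, M. E., Forget, A., & Blais, L. (2020). Impact of discretization of the timeline for longitudinal causal inference methods. *Statistics in Medicine*, *39*, 4069–4085.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research*, *56*, 607–617.

Heinrich, S. (2001). Multilevel Monte Carlo methods. In *Large-Scale Scientific Computing* (pp. 58–67). Springer.

Kwapień, S., & Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, *34*, 43–68.

Lemaire, V., & Pagès, G. (2017). Multilevel Richardson–Romberg extrapolation. *Bernoulli*, *23*, 2643–2692.

Liu, C. (2026). Lost in the bins: Treatment effects with discretized covariates. arXiv:2611.14789.

Luedtke, A. R., Sofrygin, O., van der Laan, M. J., & Carone, M. (2017). Sequential double robustness in right-censored longitudinal models. arXiv:1705.02459.

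Lyness, J. N., & Puri, K. K. (1973). The Euler–Maclaurin expansion for the simplex. *Mathematics of Computation*, *27*, 273–293.

Ohlendorff, J. S., Munch, A., & Gerds, T. A. (n.d.). Sequential regressions for efficient continuous-time causal inference with treatment-assigned-at-visit interventions. Manuscript.

Ohlendorff, J. S., Røysland, K., Munch, A., & Gerds, T. A. (2026). Identification of causal effects under treatment-assigned-at-visit interventions in continuous time. arXiv:2612.07370.

Ou, X., & Nabi, R. (2026). Coarsening bias from variable discretization in causal functionals. arXiv:2602.22083.

Robins, J. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling*, *7*, 1393–1512.

Ryalen, P. C., Stensrud, M. J., & Røysland, K. (2026). On causal inference with marked point process data. arXiv:2604.12977.

Rytgaard, H. C., Gerds, T. A., & van der Laan, M. J. (2022). Continuous-time targeted minimum loss-based estimation of intervention-specific mean outcomes. *The Annals of Statistics*, *50*, 2469–2491.

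Sofrygin, O., Zhu, Z., Schmittdiel, J. A., Adams, A. S., Grant, R. W., van der Laan, M. J., & Neugebauer, R. (2019). Targeted learning with daily EHR data. *Statistics in Medicine*, *38*, 3073–3090.

Sun, J., & Crawford, F. W. (2023). The role of discretization scales in causal inference with continuous-time treatment. arXiv:2306.08840.

Talay, D., & Tubaro, L. (1990). Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Analysis and Applications*, *8*, 483–509.

Tankpinou Zoumenou, H., et al. (2026). Time partitioning in target trial emulation. arXiv:2603.15924.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Laan, M. J., & Gruber, S. (2012). Targeted minimum loss based estimation of causal effects of multiple time point interventions. *The International Journal of Biostatistics*, *8*(1).

Zhang, M., Joffe, M. M., & Small, D. S. (2011). Causal inference for continuous-time processes when covariates are observed only at discrete times. *The Annals of Statistics*, *39*, 131–173.

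## APPENDIX A

### A.1 Proof of Theorem 1

Both parameters are averages over $L(0)$, so we condition on $L(0)$. Say that a function is in $\mathcal C^j$ if $\|\cdot\|_j\le C$. This property is preserved by sums, products, composition with fixed smooth maps, division by $\mathcal C^j$ functions bounded below by $c$, and averaging over a parameter.

For $1\le r\le K$, define the convex set
$$D_r=\{(x,h):h\ge0,\ x_1\ge0,\ x_i+h\le x_{i+1}\text{ for }i<r,\ x_r+h\le1\}.$$
For $F$ on $D_r$ and $h=1/J$, let
$$S_r[F]=h^r\sum_xF(x,h),$$
where the sum is over $x_1<\dots<x_r$ in $\{0,h,\dots,1-h\}$.

*Step 1: probabilities of grid histories.* Fix a sequence of states with $k$ events. Consider the density of this sequence at times $t_1,\dots,t_k$, with no further event up to time $t$. It is a product of intensities, decision probabilities and exponentials of integrated intensities, so it is in $\mathcal C^s$ on $\Sigma_{k+1}$. By conditions 2 and 3, it is at least $c$ if the sequence of $Z$ values is possible and all decisions are 1.

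A *pattern* lists the values of $Z$ at the ends of the first $r$ occupied bins. It determines the number of events in each of these bins, and hence their total $k$. Let $x_1,\dots,x_r$ be the left endpoints of the bins. Write each event time in bin $i$ as $x_i+hu$ with $u\in[0,1]$, and sum over the compatible state sequences. This shows that the probability of the pattern at $x$, jointly with any specified grid values of $A$, is $h^k$ times a $\mathcal C^s$ function on $D_r$.

A discrete propensity is a ratio of two such probabilities with the same $k$. For a possible pattern, condition 3 ensures that the numerator includes a possible sequence with all decisions equal to 1. Hence every $\pi_i^h$ is a $\mathcal C^s$ function of $(x,h)$ and is at least some constant $\eta_0>0$.

Now take a possible pattern that ends with the event of interest. At location $x$, its contributions to the weighted means that define $\Psi^h$ and $\Psi$ are $h^kF(x,h)$ and $h^kF^*(x,h)$, with $F,F^*\in\mathcal C^s$. Summing over the finitely many patterns gives
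$$\Psi^h-\Psi=\sum_{\text{patterns}}h^{k-r}S_r[F-F^*].\tag{A.1}$$

*Step 2: patterns with one event per bin.* Let $k=r$, and write $\langle\cdot\rangle$ for the average over $t=x+hu$, $u\in[0,1]^r$. Only the state sequence with all decisions equal to 1 contributes.

Consider a visit in this sequence, with propensity $\pi$. Let $\rho$ be the density of the history up to that visit, omitting the factor for its decision. Let $e_a$ be the probability of no further event in its bin after decision $a$. Then
$$\pi^h=\frac{\langle\rho\pi e_1\rangle}{\langle\rho\pi e_1+\rho(1-\pi)e_0\rangle}.$$
For fixed $u$ we have $e_a=\exp(-h\Lambda_a)$ with $\Lambda_a\in\mathcal C^s$, so $(e_a-1)/h\in\mathcal C^s$. Consequently
$$\pi^h=\frac{\langle\rho\pi\rangle}{\langle\rho\rangle}+hG,\qquad G\in\mathcal C^s.\tag{A.2}$$
This holds at any decision point up to which no bin has two events and all earlier decisions are 1.

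Let $p$ be the density of the whole sequence. Let $f$ be the vector consisting of $p$ and the pairs $(\rho,\rho\pi)$ for all visits, and put
$$\Phi(f)=\frac p{\pi_0}\prod_{\text{visits}}\frac{\rho}{\rho\pi}.$$
The function $\Phi$ has bounded derivatives of each order on a compact box containing the range of $f$. We have $F^*=\langle\Phi(f)\rangle$. By (A.2), $F=\Phi(\langle f\rangle)+hG_1$ with $G_1\in\mathcal C^s$.

Put $d=f(x+hu)-\langle f\rangle$. Since $\langle d\rangle=0$, Taylor's formula gives
$$\langle\Phi(f)\rangle-\Phi(\langle f\rangle)=\Big\langle\int_0^1(1-v)\,\Phi''(\langle f\rangle+vd)[d,d]\,\mathrm dv\Big\rangle.$$
Also,
$$d=h\int_{[0,1]^r}\int_0^1\nabla f\big(x+hu'+vh(u-u')\big)(u-u')\,\mathrm dv\,\mathrm du',$$
which is $h$ times a $\mathcal C^{s-1}$ function. Thus $F-F^*=hG_1+h^2G_2$ with $G_2\in\mathcal C^{s-1}$.

*Step 3: summation.* The terms of (A.1) with $k>r$ already contain a factor $h$. Therefore $\Psi^h-\Psi$ is a finite sum of terms $hS_r[G_1]$ and $h^2S_r[G_2]$, with $G_1\in\mathcal C^s$ and $G_2\in\mathcal C^{s-1}$. Lemma 1 now gives (3.2). Finally, $\sum_i\gamma_i=1$ and $\sum_i\gamma_i2^{ij}=0$ for $j=1,\dots,s$, which gives (3.3). □

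The following is a form of the Euler–Maclaurin expansion on a simplex; compare Lyness & Puri (1973).

**Lemma 1:** Let $0\le j\le s$ and $F\in\mathcal C^j$ on $D_r$. Then $S_r[F]=\sum_{i<j}c_ih^i+O(h^j)$, where the $c_i$ do not depend on $h$. The coefficients and the constant in the remainder are bounded by $C$.

*Proof:* We use induction on $j$, for all $r$ simultaneously. The case $j=0$ holds because there are at most $h^{-r}$ summands.

Let $j\ge1$ and $f=F(\cdot,0)$. Then $F=f+hF_1$, where $F_1=\int_0^1\partial_hF(x,vh)\,\mathrm dv\in\mathcal C^{j-1}$.

Split $\int_{\Sigma_r}f$ according to which coordinates share a bin. The part in which none do is $S_r[\langle f\rangle]$, and $\langle f\rangle=f+hf_1$ with $f_1\in\mathcal C^{j-1}$. A grouping $g$ of the coordinates into $r(g)<r$ bins contributes $h^{r-r(g)}S_{r(g)}[f_g]$. Here $f_g\in\mathcal C^j$ is the integral of $f$ over the rescaled positions within the bins. Hence
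$$S_r[F]=\int_{\Sigma_r}f+h\Big(S_r[F_1-f_1]-\sum_gS_{r(g)}\big[h^{r-r(g)-1}f_g\big]\Big).$$
The induction hypothesis applies to each term in parentheses. □

## APPENDIX B

### B.1 Proof of Theorem 2

We use Le Cam's two-point bound together with Pinsker's inequality (Tsybakov (2009), Chapter 2). If the data distributions under $P$ and $P'$ have Kullback–Leibler divergence at most $1/2$, then every estimator has mean absolute error at least $|\Psi(P)-\Psi(P')|/4$ under one of them.

*The submodel.* Under $P_0$, everyone starts on treatment and $L$ is constant. There is one covariate measurement, at time $U$, and one visit, at time $V$. These times are independent standard exponentials. The propensity at the visit is $\pi=2/3$ if $U<V$, and $\pi=1/3$ otherwise. The event of interest has intensity 1 once both events have occurred, and intensity 0 before. Let $T$ be its time, with $T=\infty$ if it has not occurred by time 1.

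Fix a smooth probability density $\zeta$ with compact support in $(1/2,1)$. For a smooth function $\Delta$ with compact support in $(0,1/2)^2$, define $P_\Delta$ by adding to $P_0$ the signed measure
$$\Delta(u,v)\,\mathrm du\,\mathrm dv\otimes\big(\zeta(t)\,\mathrm dt-\delta_\infty(\mathrm dt)\big)\tag{B.1}$$
for $(U,V,T)$, on the event that the decision at the visit is 1.

Only the intensity of $T$ among the treated changes. With $t_2=u\vee v$ and $\kappa=\Delta(u,v)e^{u+v}/\pi$, it becomes
$$\frac{e^{-(t-t_2)}+\kappa\zeta(t)}{e^{-(t-t_2)}-\kappa\int_0^t\zeta}.$$
For each ordering of $U$ and $V$, this differs from 1 by $O(\|\Delta\|_s)$ in the norm $\|\cdot\|_s$. So there is a constant $\varepsilon_0>0$ such that $P_\Delta\in\mathcal M$ whenever $\|\Delta\|_s\le\varepsilon_0$. The weights are unchanged, and therefore
$$\Psi(P_\Delta)-\Psi(P_0)=\tfrac32\iint_{u<v}\Delta+3\iint_{u>v}\Delta.\tag{B.2}$$
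If $\Delta$ is antisymmetric, this equals $-\tfrac32\iint_{u<v}\Delta$.

On the set where $U,V<1/2$, the decision is 1 and $T>1/2$, the density of $P_0$ with respect to $\mathrm du\,\mathrm dv\otimes(\mathrm dt+\delta_\infty)$ is at least $c$.

*The term $n^{-1/2}$.* Fix a smooth nonzero function $0\le w\le1$ with compact support in $(0,1/2)$. Take $\Delta=c_0n^{-1/2}w(u)w(v)$ with $c_0$ small. Even with complete paths, the divergence for $n$ subjects is at most $Cc_0^2\le1/2$. By (B.2), the separation is of order $n^{-1/2}$.

*Common grids.* The grid divides $(0,1/2]$ into at most $m+1$ intervals $I$. Fix a nonzero smooth antisymmetric function $\Delta_0$ with compact support in $(0,1)^2$, nonnegative for $u<v$, and with $\|\Delta_0\|_s\le\varepsilon_0$. On each square $I\times I$, let $\Delta$ be $|I|^s$ times a rescaled copy of $\Delta_0$. Put $\Delta=0$ elsewhere. Then $\|\Delta\|_s\le\varepsilon_0$.

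The data depend on $(U,V)$ only through their bins, and $\Delta$ integrates to zero over every product of bins. So $P_\Delta$ and $P_0$ give the same data distribution. By (B.2) and convexity, the separation is
$$c\sum_I|I|^{s+2}\ge c\,2^{-(s+2)}(m+1)^{-(s+1)}.$$
This proves part 1.

*Prospective designs.* Put $N=\lfloor n^{1/(2s+2)}\rfloor$ and $\theta=c_0(nm)^{-1/2}$, and take
$$\Delta(u,v)=\theta\,w(u)w(v)\sum_{k=1}^N\sin\big(2\pi k(v-u)\big).\tag{B.3}$$
Then $\|\Delta\|_s\le C\theta N^{s+1}\le Cc_0\le\varepsilon_0$ for small $c_0$.

Let $\|\Delta\|_{\rm op}$ be the norm of the integral operator on $L^2[0,1]$ with kernel $\Delta$. The sum of sines is a Fourier multiplier whose nonzero values have modulus $1/2$. Hence $\|\Delta\|_{\rm op}\le\theta/2$, whatever the value of $N$. By Lemma 2, the divergence under any prospective design is at most $Cc_0^2\le1/2$.

The separation, however, grows with $N$. The function $\omega(x)=\int w(u)w(u+x)\,\mathrm du$ is smooth and vanishes for $x\ge1/2$. Two integrations by parts give
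$$\iint_{u<v}\Delta=\theta\sum_{k=1}^N\int_0^1\omega(x)\sin(2\pi kx)\,\mathrm dx=\theta\sum_{k=1}^N\Big(\frac{\omega(0)}{2\pi k}+O(k^{-2})\Big).$$
For $n\ge C$, this is at least $c\log n/\sqrt{nm}$. Together with the term $n^{-1/2}$, this proves part 2. □

**Lemma 2:** Let $\Delta$ be antisymmetric with $\|\Delta\|_s\le\varepsilon_0$.

1. Fix $0=\sigma_0<\dots<\sigma_r=1$. Let $\Gamma$ report the interval $I_j=(\sigma_{j-1},\sigma_j]$ that contains a subject's first event, if there is one, together with the path on $[\sigma_j,1]$. The $\chi^2$ divergence of the law of $\Gamma$ under $P_\Delta$ from its law under $P_0$ is at most $Cr\|\Delta\|_{\rm op}^2$.
2. For any prospective design with budget $m$, the Kullback–Leibler divergence of the law of all the data under $P_\Delta$ from that under $P_0$ is at most $Cnm\|\Delta\|_{\rm op}^2$.

*Proof:* 1. Revealing more information can only increase the divergence. We therefore add $1/2$ to the points $\sigma_j$, and also reveal $T$ and the decision. Only intervals $I_j\subset(0,1/2]$ contribute.

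If both $U$ and $V$ lie in $I_j$, then (B.1) integrates to zero by antisymmetry. If $U\in I_j$ and $V=v\in(\sigma_j,1/2)$, the density under $P_0$ is at least $c|I_j|$ wherever the two laws differ. This case therefore contributes at most
$$C\int\frac1{|I_j|}\Big(\int_{I_j}\Delta(u,v)\,\mathrm du\Big)^2\mathrm dv\le C\|\Delta\|_{\rm op}^2,$$
because $|I_j|^{-1/2}\mathbb 1_{I_j}$ is a unit vector in $L^2[0,1]$. The case with $U$ and $V$ interchanged is the same. Summing over $j$ proves the claim.

2. Condition on the seed, so that the design is a finite decision tree. Let $E_i$ be the set of paths that agree with all the results obtained for subject $i$. The samples that produce a given sequence of results form the product set $E_1\times\dots\times E_n$. The divergence is therefore
$$\sum_{i=1}^n\mathbb E_{P_\Delta}\log\frac{P_\Delta(E_i)}{P_0(E_i)}.$$

Fix $i$ and condition also on the paths of all other subjects. As the path of subject $i$ varies, the sets $E_i$ form a finite partition. The conditional expectation of the $i$th term is the divergence on this partition.

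Let $m_i^0$ be the number of examinations that subject $i$ would receive if it had no events. Use the times of those examinations, together with time 1, to define $\Gamma$. The actual schedule follows these times until an event is first detected, and afterwards uses only later times. Thus $E_i$ is determined by $\Gamma$. Since the Kullback–Leibler divergence is at most the $\chi^2$ divergence, part 1 bounds the conditional expectation by $C(m_i^0+1)\|\Delta\|_{\rm op}^2$.

Subject $i$ has no events with probability $e^{-2}$, independently of $m_i^0$, and then receives exactly $m_i^0$ examinations. The budget therefore gives $e^{-2}\sum_i\mathbb E\,m_i^0\le nm$. Summing over $i$ completes the proof. □

## APPENDIX C

### C.1 Proof of Theorem 3

The groups contain at most $n/q_1+q_1$ subjects in total. Since $3\le q_1\le\log_2n$, they fit outside the pilot sample for $n\ge C$. The number of examinations is at most
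$$n2^{q_0}+n_*2^{q_1}+\sum_qn_q2^q\le n2^{q_0}+2n+\big(n2^{q_0}+2^{q_1+1}\big)\le4n2^{q_0}.$$

Put $\varepsilon=2^{-(s+1)q_1}$. Since $K\le s$ and $n=J_n^{2s+1}$, every mesh $h$ that is used satisfies
$$h^{-(K-1)}/n_*\le J_n^K/n\le J_n^{-(s+1)}\le\varepsilon.$$
Let $P$ denote integration over a new subject with the pilot sample held fixed. Lemmas 3 and 4 below, together with (3.3) and $\sum_i\gamma_i=1$, give
$$\mathbb E\,P(\xi_q-\varphi)^2\le C2^{-q},\qquad\mathbb E|P\xi_{q_1}-\Psi|\le C\varepsilon.\tag{C.1}$$
Now write
$$\begin{aligned}\hat\Psi_n-\mathbb P_n\varphi={}&(\mathbb P'-\mathbb P_n)\varphi+(\mathbb P'-P)(\xi_{q_0}-\varphi)\\&+\sum_{q>q_0}(\mathbb P^{(q)}-P)(\xi_q-\xi_{q-1})+(P\xi_{q_1}-\Psi).\end{aligned}\tag{C.2}$$

Since $\varphi$ is bounded, the first term has second moment at most $Cn_*/n^2\le C\varepsilon^2$. By (C.1), the second term has second moment at most $C2^{-q_0}/n$. Given the pilot sample, the summands of the third term are independent and centered. Its second moment is therefore at most
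$$C\sum_{q>q_0}\frac{2^{-q}}{n_q}\le C\,\frac{q_1(q_1-q_0)}{n2^{q_0}}.$$
The last term is bounded in (C.1). Adding the four bounds proves (5.1). □

**Lemma 3:** For $P\in\mathcal M$, we have $P(\varphi^h-\varphi)^2\le Ch$.

*Proof:* Let $E$ be the event that some bin contains two events. The intensities and the number of events are bounded, so $P(E)\le Ch$. Both $\varphi$ and $\varphi^h$ are bounded by $C$.

Outside $E$, the discrete decisions are exactly the actual decisions. It suffices to show that $\pi_i^h-\pi_i$ and $Q_i^h-Q_i$ are $O(h)$ there, whenever all earlier decisions are 1. For the propensities, this follows from (A.2) and $\|\pi\|_1\le B$.

For the regressions, let $jh$ be the $i$th decision point. Let $H$ be the event specifying the subject's grid history at that point together with $A(jh)=1$. Write $W_{>i}$ and $W^h_{>i}$ for the products of the weight factors after that point. Backward induction gives $Q_i^h=\mathbb E[YW_{>i}^h\mid H]$. We have $P(E\mid H)\le Ch$, and $|W^h_{>i}-W_{>i}|\le Ch$ on $H\setminus E$. Hence
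$$Q_i^h=\mathbb E[YW_{>i}\mid H]+O(h).$$

The event $H$ fixes the state sequence up to time $jh$, and fixes its event times $t_1,\dots,t_k$ to within $h$. Let $\Theta(t_1,\dots,t_k,t)$ be the interventional risk given this sequence and no further event up to $t$. It is a finite sum of integrals of $\mathcal C^1$ densities over future event times in $(t,1]$. Rescaling that interval to $(0,1]$ shows that $\Theta\in\mathcal C^1$.

The last conditional expectation is an average of $\Theta(t_1',\dots,t_k',jh)$ over times $t'$ in the same bins. On the other hand, $Q_i=\Theta(t_1,\dots,t_k,t_k)$, where $t_0=0$. These differ by $O(h)$. □

**Lemma 4:** With a pilot sample of size $n_*$, Algorithm 1 satisfies
$$\mathbb E\,P(\hat\varphi^h-\varphi^h)^2+\mathbb E|P\hat\varphi^h-\Psi^h|\le Ch^{-(K-1)}/n_*.$$

*Proof:* We omit the superscript $h$. The algorithm uses only $Y$ and the grid history up to the last decision point. This record $o$ takes at most $Ch^{-(K-1)}$ values. If $\hat P$ is its empirical law, then
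$$\chi^2=\sum_o\frac{(\hat P(o)-P(o))^2}{P(o)}\quad\text{satisfies}\quad\mathbb E\chi^2\le Ch^{-(K-1)}/n_*.$$

Let $f$ take values in $[0,1]$; it may depend on the pilot sample. For a set $v$ of records, let $\hat f_v$ and $f_v$ be the averages of $f$ over $v$ under $\hat P$ and $P$. Then
$$P(v)(\hat f_v-f_v)=\sum_{o\in v}(\hat P(o)-P(o))(f(o)-\hat f_v),$$
and this remains true for empty strata. By the Cauchy–Schwarz inequality, any family of disjoint sets $v$ satisfies
$$\sum_vP(v)(\hat f_v-f_v)^2\le\chi^2.\tag{C.3}$$

Let $|\cdot|_i$ be the $L^2(P)$ norm restricted to the subjects used at step $i$ of the algorithm. Truncation at $\eta_0$ cannot increase the error, so (C.3) gives $|\hat\pi_i-\pi_i|_i\le\chi$. Next, apply (C.3) to the treated part of each stratum, which has at least a fraction $\eta_0$ of its probability. Together with Jensen's inequality, this gives
$$|\hat Q_i-Q_i|_i\le\eta_0^{-1/2}\big(\chi+|\hat Q_{i+1}-Q_{i+1}|_{i+1}\big),$$
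where the last term is zero for $i=K-1$. Thus $|\hat Q_i-Q_i|_i\le C\chi$ for every $i$. Formula (3.1) is Lipschitz in the propensities and regressions, so $P(\hat\varphi-\varphi)^2\le C\chi^2$.

Finally, (3.1) has mean $\Psi$ when it is evaluated with the estimated weights and the true regressions. Subtracting that version and conditioning on each $H_i$ gives the usual product remainder (compare Luedtke et al. (2017)):
$$P\hat\varphi-\Psi=P\sum_{i=0}^{\nu}\hat W_{i-1}\Big(1-\frac{\pi_i}{\hat\pi_i}\Big)(\hat Q_i-Q_i),\qquad\hat W_{-1}=1.$$
By the Cauchy–Schwarz inequality, its absolute value is at most $C\chi^2$. □

## APPENDIX D

### D.1 Proof of Theorem 4

*Rates and sufficiency.* For a common grid, take $q_0=q_1=\lfloor\log_2\min(m,J_n)\rfloor$. The right side of (5.1) is then at most
$$C\big\{(n\min(m,J_n))^{-1/2}+m^{-(s+1)}+J_n^{-(s+1)}\big\}.$$
For a general design, take $q_1=\lfloor\log_2J_n\rfloor$ and $q_0=\min(q_1,\lfloor\log_2m\rfloor-2)$. This respects the budget, and the right side of (5.1) is at most
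$$C\big\{\log n/\sqrt{nm}+J_n^{-(s+1)}\big\}.$$
We have $J_n^{-(s+1)}=(nJ_n)^{-1/2}=o(n^{-1/2})$ and $\mathbb E|\mathbb P_n\varphi-\Psi|\le Cn^{-1/2}$. This proves both upper bounds and both sufficiency statements. Theorem 2 supplies the lower bounds.

*Necessity for common grids.* Matching exact times forces the bias to be $o(n^{-1/2})$ uniformly over $\mathcal M$. An estimator has the same mean under the two laws in part 1 of Theorem 2. Hence $m_n^{-(s+1)}=o(n^{-1/2})$.

*Necessity for prospective designs.* Suppose that exact times are matched, but $m_n\le M(\log n)^2$ along a subsequence.

Fix $h=1/J$, and add the grid of mesh $h$ to every subject's schedule. To keep the design prospective, carry out each added examination just before the first original one at a later time, or at the end if there is none. For large $n$, the enlarged design has budget $m'=\lceil2M(\log n)^2\rceil$.

Take $\Delta$ from (B.3) with budget $m'$. By Section B.1, every estimator based on the enlarged design has error at least $c_Mn^{-1/2}$ under $P_0$ or $P_\Delta$. The constant $c_M>0$ does not depend on $h$.

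Let $\varphi_0^h$ be the known function $\varphi^h$ computed under $P_0$, and put
$$\tilde\Psi_n=\hat\Psi_n-(\mathbb P_n-P_0)\varphi_0^h.$$
For $P\in\{P_0,P_\Delta\}$, with $\varphi_P$ denoting (3.1) under $P$,
$$\tilde\Psi_n-\Psi(P)=(\hat\Psi_n-\mathbb P_n\varphi_P)+(\mathbb P_n-P)(\varphi_P-\varphi_0^h)-(P-P_0)\varphi_0^h.$$

The first term is $o(n^{-1/2})$ in absolute mean by assumption.

For the second term, note that $\sup|\Delta|\le\theta N\to0$. Hence $\varphi_P-\varphi_{P_0}\to0$ uniformly, and $P\le CP_0$. By Lemma 3, the absolute mean of this term is at most $(C\sqrt h+o(1))n^{-1/2}$.

By part 1 of Lemma 2 and the Cauchy–Schwarz inequality, the third term is at most $C\theta h^{-1/2}=o(n^{-1/2})$ in absolute value.

Thus $\tilde\Psi_n$ has error at most $(C\sqrt h+o(1))n^{-1/2}$ under both laws. Choosing $h$ with $C\sqrt h<c_M$ gives a contradiction. □

### D.2 Proof of Corollary 1

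At level $q$, use a fixed rule to choose a path that agrees with the subject's grid data. Let $\xi_q$ be the value of $W_\nu Y$ on that path, computed with the known propensities.

Unless some bin contains two events, the chosen path has the correct states and its event times are within $2^{-q}$ of the true ones. The exceptional event has probability at most $C2^{-q}$, and the weights are bounded and Lipschitz in the event times. Hence
$$P|\xi_q-W_\nu Y|+P(\xi_q-W_\nu Y)^2\le C2^{-q}.$$

Use steps 3–5 of Algorithm 2 without a pilot sample, taking $q_1=\lfloor\log_2n\rfloor$ and $q_0=\min(q_1,\lfloor\log_2m\rfloor-2)$. The count of examinations in Section C.1 and the decomposition (C.2) apply with $W_\nu Y$ in place of $\varphi$. The last term of (C.2) is now $O(1/n)$, which gives the upper bound. All laws in Section B.1 share the same propensities, so Theorem 2 gives the lower bound. □
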